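\documentclass[a4paper,journal]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,cite}
\usepackage[T1]{fontenc}

\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\dom}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\expec}[1]{\mathrm{E}\left\{#1\right\}}
\newcommand{\preim}[1]{g^{-1}[#1]}
\newcommand{\loss}{L(X\to Y)}
\newcommand{\post}[1]{P_{X|Y=#1}}

\title{A Short Proof of the Information Loss Formula for Piecewise Bijective Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let an $N$-dimensional random variable $X$ with a density pass through an $\R^N$-valued function $g$ that is injective and differentiable on each of countably many pieces, with an almost surely non-zero Jacobian determinant. Geiger and Kubin showed that the conditional entropy of $X$ given $Y=g(X)$ equals $h(X)-h(Y)+\mathrm{E}\{\log|\det\mathcal{J}_g(X)|\}$.

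A short proof of this formula is given, valid whenever the right-hand side is defined. It consists of the law of total probability and one substitution. It uses no inverse branches and no formula for the output density or the posterior. The same lines yield a version with a single expectation, which needs no integrability assumption.
\end{abstract}

\section{Introduction}
A first course in information theory explains how differential entropy responds to an invertible change of coordinates: it is shifted by the expected logarithm of the Jacobian determinant. For a system that merges inputs, such as a rectifier, the textbook statement weakens to an inequality~\cite[p.~660]{Papoulis}. Geiger and Kubin identified the gap in this inequality as the information lost in the system. For a continuous input $X$, a piecewise bijective function $g$, and $Y=g(X)$, their main formula~\cite[Prop.~7]{GK13} reads
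\begin{equation}\label{eq:main}
 H(X|Y)=h(X)-h(Y)+\expec{\log|\det\mathcal{J}_g(X)|}
\end{equation}
where it is understood that the right-hand side is defined.

The discrete counterpart, $H(X|Y)=H(X)-H(Y)$, takes one line. One writes $p(x)=p(x|y)p(y)$ for $y=g(x)$ and takes logarithms, without ever evaluating $p(y)$ or $p(x|y)$. The aim of this note is to prove~\eqref{eq:main} in the same way. We leave the output density and the posterior unevaluated and express the \emph{input} density through them.

\subsection{Related Work}
The proof in~\cite{GK13}, like its predecessor in~\cite{GK12}, quantizes the input. It computes the conditional densities of input and output for every cell, argues that a small cell contains only one element of a preimage, and passes to the limit.

The shortest earlier route known to us is what we call the \emph{forward calculation}. It writes the output density as a sum over the preimage, identifies the normalized terms of this sum as the posterior, and inserts them into the conditional entropy. Ruelle's treatment of folding entropy~\cite{Ruelle} is of this kind, and so is the computation with delta distributions in the proof of~\cite[Prop.~8]{GK13}. The recent alternative proof by Mikulasch and Zenke~\cite[Lem.~1]{MZ} also starts by computing the output density.

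Formula~\eqref{eq:main} fits into more general frameworks, too. Cvitkovic and Koliander~\cite{CK} work with the coarea formula, and Vigneaux~\cite[Prop.~3]{Vigneaux} proves a chain rule once a disintegration of the reference measure is supplied. Nair, Prabhakar, and Shah~\cite{NPS} study bijections between pairs of a discrete and a continuous variable, under an integrability condition on these pairs.

Our argument owes most to two other sources. For a countable-to-one, measure-preserving map, Parry~\cite{Parry}, building on Rokhlin's conditional measures, showed that the conditional probability of a point within its preimage is the reciprocal of the Jacobian of the measure; see also~\cite[eq.~(9)]{Mihailescu}. Testing the conditional measures on a set of injectivity is an idea from that theory. Moreover, the factorization~\eqref{eq:factor} below is used for piecewise invertible normalizing flows, where a density is built from a prescribed latent density and prescribed branch probabilities~\cite{RAD},~\cite[Sec.~5.2]{Flows}.

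\subsection{Outline and Contributions}
Neither~\eqref{eq:main} nor the factorization is new. Our contribution is a proof of~\eqref{eq:main}, in the full generality of~\cite{GK13}, that dispenses with the first two steps of the forward calculation. Beyond basic measure-theoretic probability it needs only the substitution rule for \emph{injective} maps, on which the earlier proofs rest as well.

Section~\ref{sec:def} recalls the definition of information loss. Section~\ref{sec:pbf} contains the proof, two consequences, and a comparison with the earlier arguments. Section~\ref{sec:outlook} discusses the scope of the method.

\section{Definition of Information Loss}\label{sec:def}

\subsection{Notation}
The random variable (RV) $X$ takes values in a Borel set $\dom{X}\subseteq\R^N$, the function $g{:}\ \dom{X}\to\R^N$ is Borel, and $Y=g(X)$. We write $P_X$, $P_Y$ for the distributions and $\preim{y}$ for the preimage of $y$. Probability density functions (PDFs) $f_X$, $f_Y$ refer to the Lebesgue measure $\mu^N$ and are chosen finite and Borel. Differential entropy is $h(X)=\expec{-\log f_X(X)}$, with binary logarithms.

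The \emph{posterior} $\post{y}$ is the regular conditional distribution of $X$ given $Y=y$. It depends measurably on $y$ and satisfies the law of total probability,
\begin{equation}\label{eq:total}
 \expec{\psi(X,Y)}=\iint\psi(x,y)\,d\post{y}(x)\,dP_Y(y)
\end{equation}
for all Borel $\psi\geq0$. Taking for $\psi$ the indicator of $\{g(x)\neq y\}$ shows that $\post{y}$ is concentrated on $\preim{y}$ for all $y$ outside a Borel $P_Y$-null set. On that null set we replace the posterior by the zero measure. Then~\eqref{eq:total} still holds, and for \emph{every} $y$ the posterior has no mass outside $\preim{y}$.

\subsection{Information Loss}
All preimages in this note are countable, so the posteriors are discrete and have a Shannon entropy $H(X|Y=y)\in[0,\infty]$. From~\cite[Def.~1]{GK13} we take

\begin{definition}[Information Loss]\label{def:loss}
The information loss of the system $g$ with input $X$ is
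\begin{equation}
 \loss=H(X|Y)=\int H(X|Y=y)\,dP_Y(y).
\end{equation}
\end{definition}

The definition in~\cite{GK13} also expresses this quantity as a limit over quantizers. We do not use that expression, but the Appendix verifies that the two agree.

\section{The Loss Formula for Piecewise Bijective Functions}\label{sec:pbf}
From now on $X$ has a PDF $f_X$. The systems under consideration are those of

\begin{definition}[Piecewise Bijective Function]\label{def:pbf}
We call $g$ a piecewise bijective function (PBF) if $\dom{X}$ has a finite or countable partition into Borel sets $\dom{X}_i$ such that
\begin{enumerate}
 \item $g$ is injective on each $\dom{X}_i$;
 \item at each $x\in\dom{X}_i$, the restriction $g|_{\dom{X}_i}$ is differentiable relative to $\dom{X}_i$, with Jacobian matrix $\mathcal{J}_g(x)$;
 \item $J(x)=|\det\mathcal{J}_g(x)|$ is positive $P_X$-a.s.
\end{enumerate}
\end{definition}

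This covers~\cite[Def.~5]{GK13}, which also asks for the Jacobian matrix on the closures of the pieces.\footnote{We read existence of the Jacobian matrix as differentiability. Reading it as mere existence of partial derivatives gives nothing more general. By~\cite[Thm.~1]{Whitney}, a measurable function that has partial derivatives a.e.\ on a bounded measurable set agrees with a $C^1$ function outside a subset of arbitrarily small measure. Where the functions agree, their partial derivatives agree a.e. Definition~\ref{def:pbf} therefore applies after refining the partition and deleting a null set.} The derivative need not be continuous, and the pieces may be arbitrarily irregular.

We use the substitution rule in the form of~\cite[Thm.~263D]{Fremlin}. If $g$ is injective on a Borel set $A\subseteq\R^N$ and differentiable relative to $A$ at each of its points, then $g(A)$ and $J|_A$ are Lebesgue measurable, and
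\begin{equation}\label{eq:sub}
 \int_{g(A)}\phi(y)\,dy=\int_A\phi(g(x))\,J(x)\,dx
\end{equation}
for every Borel $\phi{:}\ \R^N\to[0,\infty)$.

Formula~\eqref{eq:main} presupposes that $Y$ has a PDF, which is quickly checked. If $B$ is a Borel null set and $A=\dom{X}_i\cap\preim{B}$, then $\int_AJ(x)\,dx=\mu^N(g(A))=0$. Hence $J=0$ a.e.\ on $A$, which forces $P_X(A)=0$. Summing over $i$ gives $P_Y(B)=0$. Existence is all we need to know about $f_Y$.

\subsection{Information Loss and Differential Entropy}
Let
\begin{equation}
 \pi(x)=\post{g(x)}(\{x\})
\end{equation}
be the posterior probability of $x$ given its own output. For $x\in\dom{X}_i$ it equals $\post{g(x)}(\dom{X}_i)$, so $\pi$ is Borel. On $\preim{y}$, it is the probability mass function of $\post{y}$. By~\eqref{eq:total}, Definition~\ref{def:loss} thus reads
\begin{equation}\label{eq:losspi}
 \loss=\expec{-\log\pi(X)}.
\end{equation}
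This is all the preparation needed for

\begin{prop}[Information Loss Formula]\label{prop:main}
Let $X$ have a PDF, let $g$ be a PBF, and let $Y=g(X)$. Then
\begin{equation}\label{eq:factor}
 f_X(x)=\pi(x)\,f_Y(g(x))\,J(x)
\end{equation}
for $\mu^N$-a.e.\ $x\in\dom{X}$, and
\begin{equation}\label{eq:single}
 \loss=\expec{\log\frac{f_Y(Y)\,J(X)}{f_X(X)}}\in[0,\infty].
\end{equation}
Furthermore,
\begin{equation}\label{eq:three}
 \loss=h(X)-h(Y)+\expec{\log J(X)}
\end{equation}
whenever the right-hand side is defined, i.e., whenever its terms exist in $[-\infty,\infty]$ and $\infty-\infty$ does not occur.
\end{prop}

\begin{IEEEproof}
Let $A$ be a Borel subset of one piece $\dom{X}_i$. The posterior probability $\post{y}(A)$ vanishes for $y\notin g(A)$. For $y=g(x)$ with $x\in A$ it equals $\pi(x)$, since no other point of $A$ is mapped to $y$. Therefore
\begin{align}
 P_X(A)&\stackrel{(a)}{=}\int_{g(A)}\post{y}(A)\,f_Y(y)\,dy\notag\\
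 &\stackrel{(b)}{=}\int_A\pi(x)\,f_Y(g(x))\,J(x)\,dx\label{eq:proof}
\end{align}
where $(a)$ is total probability~\eqref{eq:total} and $(b)$ is the substitution~\eqref{eq:sub}. As $A$ is arbitrary, the last integrand equals $f_X$ a.e.\ on each of the countably many pieces. This is~\eqref{eq:factor}.

Since $f_X(X)>0$ a.s., the three finite factors in~\eqref{eq:factor} are a.s.\ positive at $X$, and
\begin{equation*}
 -\log\pi(X)=-\log f_X(X)+\log f_Y(Y)+\log J(X).
\end{equation*}
By~\eqref{eq:losspi}, taking expectations gives~\eqref{eq:single}, and taking them term by term gives~\eqref{eq:three}.
\end{IEEEproof}

The proviso attached to~\eqref{eq:three} is tacit in~\cite{GK13}. It cannot be omitted, as one sees from a system constructed there.

\begin{example}[Infinite Loss, from~{\cite[Ex.~4]{GK13}}]
For $n\geq1$, let $g$ map $\dom{X}_n=(2^{-n},2^{-n+1}]$ affinely onto $(0,1]$, and let $f_X=2^nq_n$ on $\dom{X}_n$, where
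\begin{equation*}
 q_n=\frac{1}{\log(n+1)}-\frac{1}{\log(n+2)}.
\end{equation*}
The output is uniform, and $J=2^n$ on $\dom{X}_n$. Since $q_n$ is of order $1/(n\log^2n)$, formula~\eqref{eq:single} gives
\begin{equation*}
 \loss=\sum_nq_n\log\frac{1}{q_n}=\infty.
\end{equation*}
The right-hand side of~\eqref{eq:three}, however, is undefined, because $\expec{\log J(X)}=\sum_nnq_n=\infty$ while $h(X)=-\sum_nq_n(n+\log q_n)=-\infty$.
\end{example}

\subsection{Partition Indicator and Output Density}
Let $W$ be the index of the piece containing $X$. The statement of~\cite[Prop.~8]{GK13} and the first bound of~\cite[Prop.~9]{GK13} require no further calculation.

\begin{cor}\label{cor:W}
Under the assumptions of Proposition~\ref{prop:main},
\begin{equation}
 \loss=H(W|Y)\leq\expec{\log\mathrm{card}(\preim{Y})}.
\end{equation}
In particular, the loss is finite if there are finitely many pieces.
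\end{cor}

\begin{IEEEproof}
For $x\in\dom{X}_i$ we have $\pi(x)=\Pr(W=i|Y=g(x))$, so~\eqref{eq:losspi} is $H(W|Y)$. The bound holds because a distribution on $k$ points has entropy at most $\log k$.
\end{IEEEproof}

The formula from which the forward calculation starts can now be obtained as a consequence.

\begin{cor}\label{cor:fY}
Under the assumptions of Proposition~\ref{prop:main}, for $\mu^N$-a.e.\ $y$,
\begin{equation}\label{eq:fY}
 f_Y(y)=\sum_{x\in\preim{y}}\frac{f_X(x)}{J(x)}.
\end{equation}
\end{cor}

\begin{IEEEproof}
The points at which $J=0$ or~\eqref{eq:factor} fails lie in a Borel set $Z\subseteq\dom{X}$ with $\int_ZJ(x)\,dx=0$. By~\eqref{eq:sub}, applied on each piece, $g(Z)$ is a null set. For $y\notin g(Z)$, the sum in~\eqref{eq:fY} equals $f_Y(y)\sum_{x\in\preim{y}}\pi(x)$. The latter sum is one for $P_Y$-a.e.\ $y$, hence for $\mu^N$-a.e.\ $y$ with $f_Y(y)>0$.
\end{IEEEproof}

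\subsection{Which Steps Were Saved?}
Table~\ref{tab:steps} lists the steps of the earlier proofs that have disappeared. The forward calculation is already short, so the gain over it is smaller than the gain over the quantization proof. Written out in full, however, it has to invert each branch, set aside the critical points in order to divide by $J$, and sum over the branches to reach~\eqref{eq:fY}. It must then verify that the normalized summands form the posterior. Bayes' rule for densities does not apply directly, because $(X,Y)$ has no joint PDF.

All of this is replaced by the two equalities in~\eqref{eq:proof}. They involve one piece at a time, and they multiply by $J$ instead of dividing by it.

\begin{table}[t]
\centering
\caption{Steps used to prove the information loss formula}
\label{tab:steps}
\begin{tabular}{l|ccc}
 Step & Quantization & Forward & This note\\
 \hline
 Isolating points by small cells & yes & no & no\\
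 Preimage sum for $f_Y$ & yes & yes & no\\
 Inverting, dividing by $J$ & yes & yes & no\\
 Computing conditional laws & yes & yes & no
\end{tabular}
\end{table}

One could also apply the invertible case of~\eqref{eq:main} on each piece and combine the results with the chain rule. That route passes through $H(W)$, $h(X|W)$, and $h(Y|W)$. With infinitely many pieces these can be infinite although all terms of~\eqref{eq:three} are finite. This happens already for the identity map with a uniform input on $(0,1]$ and intervals of lengths $q_n$ as pieces. The proof above introduces no auxiliary entropies and thus needs no separate treatment of this case.

\section{Scope and Outlook}\label{sec:outlook}
The assumption $J(X)>0$ served only to ensure that $Y$ has a PDF. Conversely, if the first two conditions of Definition~\ref{def:pbf} hold and both $X$ and $Y$ have PDFs, then~\eqref{eq:proof} remains valid, and~\eqref{eq:factor} implies $J(X)>0$ a.s. The assumption is therefore exactly what is needed to speak of $f_Y$.

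The argument does depend on the posteriors being discrete. It says nothing about systems that reduce dimensionality, and the results of~\cite{GK13} on relative information loss and R\'enyi information dimension are not addressed here.

\section{Conclusion}
For a piecewise bijective function with an absolutely continuous input, total probability and one substitution factor the input density into the posterior probability, the output density, and the absolute Jacobian determinant. The expected logarithm of this factorization is the formula of Geiger and Kubin, whenever the right-hand side of that formula is defined.

\appendix[Information Loss as a Limit over Quantizers]
Let $\hat X_n=2^{-n}\lfloor2^nX\rfloor$, with the floor taken in each coordinate. In~\cite[Def.~1]{GK13} the loss is also written as the limit of
\begin{equation*}
 I(\hat X_n;X)-I(\hat X_n;Y)=H(\hat X_n|Y)
\end{equation*}
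where the right-hand side gives the meaning of the difference if both of its terms are infinite. Let $C_n(x)$ be the half-open quantization cell containing $x$, and put $\pi_n(x)=\post{g(x)}(C_n(x))$. Then
\begin{equation*}
 H(\hat X_n|Y)=\expec{-\log\pi_n(X)}.
\end{equation*}
The cells $C_n(x)$ decrease to $\{x\}$, so $1\geq\pi_n(x)\searrow\pi(x)$. By monotone convergence and~\eqref{eq:losspi}, $H(\hat X_n|Y)\nearrow\loss$.

\end{document}
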